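# Convex Envelopes of Sparse Polynomials with Logarithmically Many Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liberti and Pantelides determined the convex and concave envelopes of $x^{2k+1}$ on an interval containing zero. This paper treats any real univariate polynomial of degree $d\ge 2$ with $n-1$ nonlinear terms, on any compact interval. Using auxiliary variables and real coefficients, we describe the region between its envelopes exactly by at most $10n^4\log_2 d$ three-dimensional second-order cone constraints. For fixed $n$, we prove that this is optimal up to a constant factor for every such polynomial. The construction extends to bounded arcs of rational curves in $\mathbb R^r$, with matrix inequalities of order $\lfloor r/2\rfloor+1$. For polynomials we also derive a linear relaxation with relative error $\varepsilon$ and $O(n^4\log d\,\log(d/\varepsilon))$ constraints.

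**Key words:** Convex envelope, Sparse polynomial, Second-order cone, Wronskian, Global optimization

## 1. Introduction

Spatial Branch-and-Bound algorithms need convex relaxations that are both tight and small. For the term $x^{2k+1}$ on a range containing zero, Liberti and Pantelides (2003) found the tightest relaxation, which is bounded by tangents and arcs of the curve. Its tightness is lost when such terms are combined: the sum of their envelopes can be far weaker than the envelope of their sum (see Section 7.1).

Several exact methods are available for a general polynomial of degree $d$. Its envelope can be computed as a list of arcs and bitangents (Li et al., 2026), or described by linear matrix inequalities (LMIs) of order about $d/2$ (Nesterov, 2000). Averkov and Scheiderer (2023) described the joint convex hull of $n$ monomials by $O(d)$ LMIs of order $\lfloor n/2\rfloor+1$, and this order cannot in general be lowered for the joint hull.

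Scheiderer (2021) proved that LMIs of order two, that is, second-order cones, suffice for every closed convex semialgebraic set in the plane. He later showed that order $\lfloor r/2\rfloor+1$ suffices for the closed convex hull of any semialgebraic curve in $\mathbb R^r$ (Scheiderer, 2024). These two theorems do not bound the number of constraints. Averkov and Scheiderer (2023, Remark 3.21) observed that no explicit description of this kind seemed to be available even for curves parametrized by polynomials.

A single power $x^d$, on the other hand, needs only $O(\log d)$ second-order cones (Ben-Tal and Nemirovski, 2001a; Wang, 2022). In this article we show that the same is true of the envelopes of every univariate polynomial with a bounded number of terms, whatever its coefficients and its compact range. The description is explicit, and its size is polynomial in the number of terms. We prove a lower bound of order $\log d$, extend the construction to rational curves, and derive a linear relaxation of any prescribed accuracy. Throughout, size means the number of constraints and variables; the coefficients are real numbers.

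## 2. Statement of the problem

Let $n\ge2$, let $M=\{m_0,\dots,m_n\}$ be a set of integers with $0=m_0<m_1<\dots<m_n=d$, and let $a<b$. Our main concern is the case $m_1=1$ and

$$f(x)=\sum_{i=0}^n c_ix^{m_i},\qquad c_n\ne0. \tag{1}$$

If $l$ and $u$ are the convex and concave envelopes of $f$ on $[a,b]$, the convex hull of its graph is

$$K_f=\{(x,z): a\le x\le b,\ l(x)\le z\le u(x)\}.$$

Liberti and Pantelides (2003) deal with $M=\{0,1,2k+1\}$.

A *cone constraint* requires a symmetric $2\times2$ matrix with affine entries to be positive semidefinite. It is a three-dimensional second-order cone constraint, since

$$\begin{pmatrix}A&B\\B&C\end{pmatrix}\succeq0\iff \sqrt{(A-C)^2+4B^2}\le A+C.$$

A *description with $N$ cones* expresses a set as a projection of the solutions of $N$ cone constraints and finitely many linear constraints. We seek such a description of $K_f$ with $N$ small.

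The argument applies to a more general problem, in which $m_1$ is arbitrary. Let $U$ be the span of the monomials $x^m$, $m\in M$. Let $f_0,\dots,f_r\in U$ be linearly independent, with $2\le r\le n$ and $f_0>0$ on $[a,b]$. Put

$$K=\operatorname{conv}\left\{\left(\frac{f_1(x)}{f_0(x)},\dots,\frac{f_r(x)}{f_0(x)}\right):x\in[a,b]\right\}, \tag{2}$$

and write $V=\operatorname{span}(f_0,\dots,f_r)$ and $\rho=\lfloor r/2\rfloor$. The choice $(f_0,f_1,f_2)=(1,x,f)$ gives $K=K_f$ and $\rho=1$.

The linear inequalities valid for $K$ correspond to the members of $V$ that are nonnegative on $[a,b]$. We shall cut $[a,b]$ into pieces, and on each piece certify nonnegativity by squares of polynomials of degree at most $\rho$ in suitable powers of $x$. This degree depends on $r$ only, and not on $n$ or $d$.

Zeros are always counted with multiplicity. A polynomial *vanishes on* a multiset if it vanishes at each element to at least the given multiplicity.

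## 3. The Wronskians and their roots

Choose a basis $g_0,\dots,g_n$ of $U$ whose first $r+1$ members span $V$. For $0\le j\le n$ define

$$V_j=\operatorname{span}(g_0,\dots,g_j),\qquad W_j=\det\big(g_i^{(t)}\big)_{0\le i,t\le j}.$$

The Wronskians $W_j$ are nonzero polynomials, because the $g_i$ are linearly independent. Cut $[a,b]$ at $0$ and at the real roots of $W_0,\dots,W_n$, whenever these points are interior. We call the resulting closed intervals *pieces*.

**PROPOSITION 3.1.** *The basis can be chosen so that there are at most $2n\binom{n+1}{r+1}$ pieces. For $K_f$ it can be chosen so that there are at most $n^2$ pieces, and the nonzero cut points are the roots in $(a,b)\setminus\{0\}$ of*

$$D_j(x)=\sum_{i=j}^n c_i\prod_{t=0}^{j-1}(m_i-m_t)\;x^{m_i},\qquad 2\le j\le n. \tag{3}$$

*Proof.* The Wronskian of $x^{e_0},\dots,x^{e_j}$ is

$$\prod_{t<i}(e_i-e_t)\;x^{e_0+\dots+e_j-j(j+1)/2}. \tag{4}$$

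By Descartes' rule of signs, a nonzero polynomial with $q$ terms has at most $q-1$ positive roots and at most $q-1$ negative roots.

For $K_f$, take the basis $1,x,f,x^{m_2},\dots,x^{m_{n-1}}$. Then $W_0=W_1=1$. For $j\ge2$, expanding $f$ and using (4) shows that $W_j$ is $D_j$ times a nonzero constant and a power of $x$. As $D_j$ has at most $n-j+1$ terms, the number of pieces is at most

$$2+2\sum_{j=2}^n(n-j)=2+(n-1)(n-2)\le n^2.$$

In the general case, Gaussian elimination gives a set $M'\subset M$ of $n-r$ exponents and a basis $g_0,\dots,g_r$ of $V$ of the following form. Each $g_i$ is a monomial with its own exponent outside $M'$, plus a combination of monomials with exponents in $M'$. Let $g_{r+1},\dots,g_n$ be the monomials with exponents in $M'$.

By multilinearity and (4), $W_j$ has at most one term for each $(j+1)$-element set of exponents that occurs in its expansion. For $j\le r$ these are subsets of a set of size $n-r+j+1$. For $j>r$ they contain $j-r$ prescribed elements. In both cases there are at most $C=\binom{n+1}{r+1}$ of them. Since $W_n$ is a monomial, there are at most $2+2n(C-1)\le2nC$ pieces. □

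We fix such a basis. The reason for cutting at these points is a classical result of Pólya (1922), whose short proof we recall.

**LEMMA 3.2.** *If $W_0,\dots,W_j$ have no zero in an interval $I$, every nonzero member of $V_j$ has at most $j$ zeros in $I$.*

*Proof.* We use induction on $j$, allowing the $g_i$ to be any analytic functions on $I$. The case $j=0$ is clear. For $1\le i\le j$, the Wronskian of $(g_1/g_0)',\dots,(g_i/g_0)'$ is $W_i/g_0^{i+1}$, which has no zero in $I$. If $F\in V_j$ has $j+1$ zeros, then $(F/g_0)'$ has $j$ zeros by Rolle's theorem, and so vanishes identically by the inductive hypothesis. Thus $F$ is a multiple of $g_0$ that has a zero, and $F=0$. □

## 4. Nonnegative polynomials and their decomposition

We first decompose a nonnegative member of $V$ into members of $U$ that have as many zeros as possible, but few interior ones. We then decompose each of these into polynomials that factor completely.

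### 4.1. ADDING ZEROS AT THE ENDPOINTS

The following lemma is what makes the order of the matrices independent of $n$. Its first step, the count of zeros on an extreme ray, is standard (Karlin and Studden, 1966; Averkov and Scheiderer, 2023). Its second step is modelled on degree elevation for Bernstein bases. A related link between flags of Wronskians and positivity appears in Karp (2024).

**LEMMA 4.1.** *Let $I=[\alpha,\beta]$, with $\alpha<\beta$, contain no zero of $W_0,\dots,W_n$. Every $F\in V$ that is nonnegative on $I$ is a finite sum of polynomials $G\in U$, each of which is nonnegative on $I$ and has exactly $n$ zeros in $I$, at most $r$ of them in $(\alpha,\beta)$.*

*Proof.* The members of $V$ that are nonnegative on $I$ form a closed pointed cone. We may therefore assume that $F$ spans an extreme ray.

Suppose $F$ has fewer than $r$ zeros in $I$. As $\dim V=r+1$, some $G\in V$ not proportional to $F$ vanishes on these zeros. Then $G/F$ is bounded on $I$, so $F\pm\epsilon G\ge0$ on $I$ for small $\epsilon>0$. This contradicts extremality. By Lemma 3.2, $F$ thus has exactly $r$ zeros in $I$.

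It now suffices to prove the following claim and apply it for $j=r,\dots,n-1$. *If $F\in V_j$ is nonnegative on $I$ and its zeros in $I$ form a multiset $Z$ of size $j<n$, then $F$ is the sum of two members of $V_{j+1}$ that are nonnegative on $I$ and whose zeros in $I$ are $Z+\{\alpha\}$ and $Z+\{\beta\}$.*

Since $\dim V_{j+1}=j+2$, some $G\in V_{j+1}$ not proportional to $F$ vanishes on $Z$. The rational function $\varphi=G/F$ has no pole in $I$. If it took a value $c$ at two points of $I$, the nonzero polynomial $G-cF=(\varphi-c)F$ would have at least $j+2$ zeros, contrary to Lemma 3.2. Hence $\varphi$ is strictly monotone.

Replacing $G$ by a combination of $G$ and $F$, we arrange that $\varphi(\alpha)=0$ and $\varphi(\beta)=1$. Then

$$F=\varphi F+(1-\varphi)F.$$

Both summands belong to $V_{j+1}$, are nonnegative on $I$ and have the required zeros. By Lemma 3.2 they have no others. □

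### 4.2. INSERTING EXPONENTS

Fix a multiset $Z$ of $n$ positive numbers, and let $E$ be a set of $n+1$ nonnegative integers. Some nonzero polynomial with exponents in $E$ vanishes on $Z$, since this imposes only $n$ linear conditions. By Descartes' rule, its $n+1$ coefficients are all nonzero and alternate in sign. It is therefore unique up to scaling, as otherwise a coefficient could be cancelled. Let $P_E$ be the monic one. For an arithmetic progression, uniqueness gives

$$P_{\{e,e+h,\dots,e+nh\}}(x)=x^e\prod_{\zeta\in Z}(x^h-\zeta^h). \tag{5}$$

The next lemma is the analogue, for exponents, of knot insertion for B-splines (Boehm, 1980).

**LEMMA 4.2.** *Let $\Gamma\supseteq E$ be a finite set of nonnegative integers. Then $P_E$ is a nonnegative combination of polynomials $P_{E'}$, where each $E'$ consists of $n+1$ consecutive elements of $\Gamma$.*

*Proof.* We use induction on $\max E-\min E$. If $E$ is not consecutive in $\Gamma$, choose $e\in\Gamma\setminus E$ between $\min E$ and $\max E$, and put

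$$A=(E\cup\{e\})\setminus\{\max E\},\qquad B=(E\cup\{e\})\setminus\{\min E\}.$$

The polynomial $P_E-P_B$ has exponents in $A$ and vanishes on $Z$, so it equals $\lambda P_A$ for some $\lambda$. The coefficient of $x^{\min E}$ has sign $(-1)^n$ in both $P_E$ and $P_A$, and is zero in $P_B$. Hence $\lambda>0$ and $P_E=\lambda P_A+P_B$. The inductive hypothesis applies to $A$ and $B$. □

We use a set $\Gamma$ whose spacing grows with the distance from $M$, as in a Whitney decomposition. Put

$$\kappa=2n-1,\qquad L=4\kappa=8n-4.$$

For each $m\in M$ and each $h\in\{1,2,4,\dots\}$ with $h\le d/n$, let $s$ be the least nonnegative multiple of $h$ with $s\ge m-2\kappa h$. Note that $s\le m$. Let $\mathcal B$ be the set of pairs $(s,h)$ obtained in this way. There are at most $1+\log_2(d/n)\le\log_2d$ values of $h$, so

$$(L+1)\,|\mathcal B|\le(8n-3)(n+1)\log_2d\le10n^2\log_2d. \tag{6}$$

**LEMMA 4.3.** *The polynomial $P_M$ is a nonnegative combination of the polynomials*

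$$x^{s+th}\prod_{\zeta\in Z}(x^h-\zeta^h),\qquad (s,h)\in\mathcal B,\quad t=0,\dots,L-n.$$

*Proof.* Let $\Gamma$ consist of the integers $e\in[0,d]$ such that $\operatorname{dist}(e,M)\le\kappa h$ for some $h\in\{1,2,4,\dots\}$ dividing $e$. Then $M\subseteq\Gamma$. By Lemma 4.2, it suffices to decompose $P_E$ when $E=\{e_0<\dots<e_n\}$ is consecutive in $\Gamma$.

Let $h$ be the largest power of two dividing every element of $E$. Then $nh\le e_n-e_0\le d$, and some $e\in E$ is an odd multiple of $h$. Since $e\in\Gamma$, there is $m\in M$ with $|e-m|\le\kappa h$.

The $n$ numbers $e+h,e+3h,\dots,e+\kappa h$ are multiples of $2h$ within distance $2\kappa h$ of $m$. If $e_n>e+\kappa h$, they all belong to $\Gamma$ and lie strictly between $e$ and $e_n$. This would give $E$ at least $n+2$ elements. Hence $e_n\le e+\kappa h$, and in the same way $e_0\ge e-\kappa h$.

Thus $E$ consists of nonnegative multiples of $h$ in $[m-2\kappa h,\,m+2\kappa h]$. It is therefore contained in $\{s,s+h,\dots,s+Lh\}$, where $(s,h)\in\mathcal B$ is the pair given by $m$ and $h$. Apply Lemma 4.2 with this progression in place of $\Gamma$, and use (5). □

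### 4.3. THE CERTIFICATE

Let $J=[\alpha,\beta]$ be a piece, and let $\theta\in\{1,-1\}$ be the sign of $x$ in its interior. The polynomial

$$\tau_h(x)=\frac{x^h-\alpha^h}{\beta^h-\alpha^h}$$

increases from $0$ to $1$ on $J$. The *weights* of $J$ are the polynomials

$$w_{s,h,i}=(\theta x)^s\,\tau_h^{\,i}\,(1-\tau_h)^{L-i},\qquad(s,h)\in\mathcal B,\quad 0\le i\le L. \tag{7}$$

They are nonnegative on $J$ and positive in its interior.

**THEOREM 4.4.** *Every $F\in V$ that is nonnegative on the piece $J$ can be written as*

$$F=\sum_{(s,h)\in\mathcal B}\ \sum_{i=0}^L w_{s,h,i}\;\sigma_{s,h,i}(\tau_h), \tag{8}$$

*where each $\sigma_{s,h,i}$ is a sum of squares of univariate polynomials of degree at most $\rho$.*

*Proof.* The substitution $x\mapsto-x$ preserves $U$, reflects the roots of the Wronskians, and exchanges $\tau_h$ with $1-\tau_h$. We may therefore assume $\alpha\ge0$.

First suppose that $\alpha>0$ and that no $W_j$ vanishes anywhere in $[\alpha,\beta]$. This part of the proof applies to any interval with these two properties. It suffices to obtain (8) for a polynomial $G$ as in Lemma 4.1.

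Let $Z$ be the multiset of zeros of $G$ in $[\alpha,\beta]$, so that $G=cP_M$ with $c\ne0$. Let $p$ and $q$ be the multiplicities of $\alpha$ and $\beta$ in $Z$. The interior zeros have even multiplicities, whose sum is at most $r$. Since $x^h-\zeta^h=(\beta^h-\alpha^h)(\tau_h(x)-\tau_h(\zeta))$, we have

$$\prod_{\zeta\in Z}(x^h-\zeta^h)=(-1)^q\,\tau_h^{\,p}(1-\tau_h)^q\,S_h(\tau_h)^2$$

for a real polynomial $S_h$ of degree at most $\rho$. By Lemma 4.3, $G$ is $(-1)^qc$ times a nonnegative combination of the products

$$x^s\cdot x^{th}\,\tau_h^{\,p}(1-\tau_h)^q\cdot S_h(\tau_h)^2,\qquad (s,h)\in\mathcal B,\quad 0\le t\le L-n.$$

These products and $G$ are nonnegative on $[\alpha,\beta]$, so $(-1)^qc>0$. As $t+p+q\le L$, the middle factor can be written as

$$\big(\alpha^h(1-\tau_h)+\beta^h\tau_h\big)^t\,\tau_h^{\,p}(1-\tau_h)^q\,\big(\tau_h+(1-\tau_h)\big)^{L-t-p-q}.$$

This is a nonnegative combination of the polynomials $\tau_h^{\,i}(1-\tau_h)^{L-i}$, which proves (8).

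For a general piece, apply the first part to $[\alpha+\epsilon,\beta-\epsilon]$, where $0<\epsilon\le(\beta-\alpha)/4$. As $\epsilon\to0$, the weights of this interval converge coefficientwise to those of $J$. On the middle third of $J$, they are bounded below by a positive constant independent of $\epsilon$, and each summand of (8) lies between $0$ and $F$.

Each factor $\sigma_{s,h,i}(\tau_h)$ is therefore a polynomial in $x^h$ of degree at most $2\rho$ that is uniformly bounded on a fixed interval. Along a subsequence, all these factors converge coefficientwise. The limits are nonnegative on the real line as polynomials in the variable $x^h$, and hence are sums of squares. Since $x^h$ is an affine function of $\tau_h$, we obtain (8) for $J$. □

## 5. Conic description of the envelope

For each piece $J$, introduce a variable $y^J_e$ for every exponent $e$ in

$$M\cup\{s+ih:(s,h)\in\mathcal B,\ 0\le i\le L+2\rho\}.$$

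Let $\Lambda_J$ be the linear map that replaces $x^e$ by $y_e^J$. Define the following linear forms in these variables:

$$\mu_i^{J,s,h}=\Lambda_J\big((\theta x)^s\,\tau_h^{\,i}\,(1-\tau_h)^{L+2\rho-i}\big),\qquad 0\le i\le L+2\rho.$$

For every piece $J$, every $(s,h)\in\mathcal B$ and $0\le i\le L$, impose

$$H^J_{s,h,i}:=\big(\mu^{J,s,h}_{i+j+j'}\big)_{0\le j,j'\le\rho}\succeq0. \tag{9}$$

The pieces are combined as in disjunctive programming (Balas, 1998):

$$\sum_J\Lambda_J(f_0)=1,\qquad z_j=\sum_J\Lambda_J(f_j)\quad(1\le j\le r). \tag{10}$$

For the polynomial (1), with the superscripts of $\mu$ omitted, this system reads

$$\begin{pmatrix}\mu_i&\mu_{i+1}\\ \mu_{i+1}&\mu_{i+2}\end{pmatrix}\succeq0, \tag{11}$$

$$\sum_Jy_0^J=1,\qquad x=\sum_Jy_1^J,\qquad z=\sum_J\sum_{i=0}^nc_i\,y^J_{m_i}. \tag{12}$$

**THEOREM 5.1.**

(a) *For every polynomial (1) and every $a<b$, the projection of (11)–(12) onto $(x,z)$ is exactly $K_f$. This description has at most $10n^4\log_2d$ cones and $O(n^4\log d)$ variables.*

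(b) *Under the assumptions made for (2), the projection of (9)–(10) onto $(z_1,\dots,z_r)$ is exactly $K$. This description has at most $20n^3\binom{n+1}{r+1}\log_2d$ LMIs, each of order $\lfloor r/2\rfloor+1$.*

*Proof.* The counts follow from Proposition 3.1 and (6). It remains to prove exactness in (b), which includes exactness in (a).

Let $v(\tau)$ be the column vector with entries $\tau^j(1-\tau)^{\rho-j}$, $0\le j\le\rho$. These entries form a basis of the polynomials of degree at most $\rho$, and

$$H^J_{s,h,i}=\Lambda_J\big(w_{s,h,i}\,v(\tau_h)v(\tau_h)^{\mathsf T}\big).$$

Given $\xi\in[a,b]$, choose a piece $J$ containing it. Set $y_e^J=\xi^e/f_0(\xi)$, and set the variables of the other pieces to zero. Then (9) holds, and (10) gives the point of the curve with parameter $\xi$. The projection is convex, so it contains $K$.

Conversely, take a solution of (9)–(10), and let $\lambda_0+\sum_j\lambda_jz_j\ge0$ be any inequality valid for $K$. Then $F=\sum_{j=0}^r\lambda_jf_j$ is nonnegative on every piece $J$. In (8), write $\sigma_{s,h,i}=v^{\mathsf T}Q_{s,h,i}\,v$ with $Q_{s,h,i}\succeq0$. Applying $\Lambda_J$ gives

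$$\Lambda_J(F)=\sum_{s,h,i}\operatorname{tr}\big(Q_{s,h,i}H^J_{s,h,i}\big), \tag{13}$$

which is nonnegative by (9). Summing over $J$ shows that the solution satisfies the given inequality. As $K$ is compact and convex, $(z_1,\dots,z_r)\in K$. □

Part (b) uses only second-order cones when $r\le3$. In particular, it gives the envelopes of a non-affine rational function $f_2/f_0$, with $f_0>0$ on $[a,b]$, on taking $f_1=xf_0$.

We next show that the factor $\log d$ is needed for every polynomial, and that some power of $n$ is needed in general. The proof adapts the quantifier elimination argument of Gouveia et al. (2013) and the transcendence argument of Fiorini et al. (2012).

We use the following result (Basu et al., 2006, Theorem 14.16). A subset of $\mathbb R^2$ defined with $q\ge1$ existential quantifiers and any finite number of polynomials of degree at most two has a quantifier-free definition by polynomials of degree $2^{O(q)}$, where the implied constant is absolute.

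**THEOREM 5.2.** *There is an absolute constant $\gamma>0$ such that, for every polynomial (1) and every $a<b$, any description of $K_f$ with $N$ cones satisfies $N\ge\gamma\log_2d$, however many linear constraints it has. If $c_0,\dots,c_n$ are algebraically independent over $\mathbb Q$, then also $N\ge\frac23\sqrt{n+1}-1$.*

*Proof.* Let $g$ be $f$ minus its secant over $[a,b]$. Since $d\ge2$, we have $g\neq0$. Replacing $f$ by $-f$ if necessary, assume that $g$ takes a negative value in $[a,b]$. For all small $|\lambda|$, the function $g(x)-\lambda x$ attains its minimum at an interior point $\xi$. At that point $g'(\xi)=\lambda$ and $l(\xi)=f(\xi)$. The semialgebraic set $\{l=f\}$ is thus infinite, and contains a nondegenerate interval $I$. In particular $K_f$ is not a polygon, so $N\ge1$.

Introduce a new variable for each of the $3N$ distinct matrix entries, and eliminate all other auxiliary variables from the linear constraints. Then $K_f$ is the projection of $\Pi\cap\mathcal C$, where $\Pi\subseteq\mathbb R^{3N+2}$ is a polyhedron and $\mathcal C$ is the set on which the $N$ matrices are positive semidefinite.

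It follows that $K_f$ has a quantifier-free definition by polynomials of degree $2^{O(N)}$. At each boundary point of $K_f$, a nonzero polynomial of this definition vanishes, since otherwise all signs would be locally constant. Hence one of them, $R$, satisfies $R(\xi,f(\xi))=0$ for infinitely many $\xi\in I$. Then $z-f(x)$ divides $R$, and $d\le\deg R\le2^{O(N)}$.

For the second bound, choose for each rational $\xi\in I$ a point of $\Pi\cap\mathcal C$ that projects to $(\xi,f(\xi))$. Infinitely many of these points lie in the relative interior of the same face of $\Pi$. Let $A$ be the affine hull of that face. Each such point is a local, and hence global, minimizer of $z$ on the convex set $A\cap\mathcal C\cap\{x=\xi\}$.

If $\dim A=p$, then $A$ is the graph of an affine map in $p$ of the coordinates. It is therefore specified by

$$(p+1)(3N+2-p)\le\tfrac94(N+1)^2$$

real numbers. By the Tarski–Seidenberg theorem, each of the minima $f(\xi)$ is algebraic over the field generated by these numbers. Interpolation at $d+1$ such rational points shows that $c_0,\dots,c_n$ are algebraic over the same field. Comparing transcendence degrees gives $n+1\le\frac94(N+1)^2$. □

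## 6. Linear relaxation

Because (11) uses only second-order cones, it can be linearized economically. Ben-Tal and Nemirovski (2001b) constructed, for $0<\delta\le1/2$, a polyhedral cone $\Pi_\delta\subset\mathbb R^2\times\mathbb R$ with

$$\{(\xi,t):\|\xi\|_2\le t\}\subseteq\Pi_\delta\subseteq\{(\xi,t):\|\xi\|_2\le(1+\delta)t\}.$$

It is the projection of a system of $O(\log(1/\delta))$ linear inequalities in $O(\log(1/\delta))$ variables.

For a weight $w=w_{s,h,i}$ of the piece $J$, let $\|w\|$ be its maximum on $J$. Replace the corresponding constraint (11) by

$$(\mu_i-\mu_{i+2},\ 2\mu_{i+1},\ \mu_i+\mu_{i+2})\in\Pi_\delta,\qquad \mu_i+\mu_{i+2}\le\|w\|\,y_0^J. \tag{14}$$

Let $K_f^\delta$ be the projection onto $(x,z)$ of the system formed by (12), (14) and $a\le x\le b$. We measure its error against $\Delta=\max_{[a,b]}|g|$, where $g$ is again $f$ minus its secant. Note that $\Delta\le\max_{[a,b]}(u-l)$.

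**THEOREM 6.1.** *For every polynomial (1), every $a<b$ and every $0<\varepsilon\le1$, there is a $\delta$ such that this linear system has $O(n^4\log d\,\log(d/\varepsilon))$ constraints and variables, and*

$$K_f\subseteq K_f^\delta\subseteq\{(x,z):a\le x\le b,\ l(x)-\varepsilon\Delta\le z\le u(x)+\varepsilon\Delta\}.$$

*The implied constant is absolute.*

*Proof.* Let $N$ be the number of constraints (11), and put

$$\eta=\frac1{324d^2},\qquad\delta=\frac{\varepsilon\eta^2}{48Nd^2}.$$

Since $n\le d$, we have $\log(1/\delta)=O(\log(d/\varepsilon))$, which gives the size. The solutions associated with points of the graph in Theorem 5.1 satisfy (14), because $(1-\tau)^2+\tau^2\le1$ on $[0,1]$. Hence $K_f\subseteq K_f^\delta$.

Now take any solution, with projection $(\bar x,\bar z)$. By (14), $y_0^J\ge0$, and the least eigenvalue of the matrix in (11) is at least

$$-\tfrac12\,\delta\,\|w\|\,y_0^J. \tag{15}$$

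Markov's inequality gives $|g'|\le\omega:=2d^2\Delta/(b-a)$ on $[a,b]$. The convex envelope of $g$ vanishes at $a$ and $b$ and lies above both $-\omega(x-a)$ and $-\omega(b-x)$. Its one-sided derivatives therefore lie in $[-\omega,\omega]$, and its values lie in $[-\Delta,0]$. Take a supporting line at $\bar x$ with slope in $[-\omega,\omega]$, and add the secant to it. This gives an affine function $\psi$ with $\psi(\bar x)=l(\bar x)$ such that $F=f-\psi$ satisfies

$$0\le F\le2\Delta+2d^2\Delta\le3d^2\Delta\quad\text{on }[a,b].$$

Consider a summand $w\,\sigma(\tau_h)$ in the representation (8) of $F$ on $J$, and write $\sigma=v^{\mathsf T}Qv$ with $Q\succeq0$. Since $h$ divides $s$, the weight $w$ is a polynomial in $\tau_h$ of degree at most $s/h+L\le9d$. By Markov's inequality, its derivative on $[0,1]$ is at most $162d^2\|w\|$ in absolute value. Thus $w\ge\|w\|/2$ on a subinterval of $[0,1]$ of length $\eta$, and there

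$$0\le\sigma\le\frac{6d^2\Delta}{\|w\|}.$$

Interpolate the quadratic $\sigma$ at the ends and the midpoint of this subinterval. On $[0,1]$, the absolute values of the three Lagrange polynomials sum to at most $8/\eta^2$. Consequently

$$\operatorname{tr}Q=\sigma(0)+\sigma(1)\le\frac{96d^2\Delta}{\eta^2\|w\|}.$$

Combining this with the identity (13) and the bound (15), we obtain

$$\Lambda_J(F)\ge-48N\delta d^2\eta^{-2}\Delta\,y_0^J=-\varepsilon\Delta\,y_0^J.$$

Summing over $J$ and using (12) gives $\bar z-l(\bar x)\ge-\varepsilon\Delta$. The same argument applied to $-f$ gives the upper bound. □

## 7. Comparison to other convex relaxations

### 7.1. RELAXATION TERM BY TERM

Consider $f(x)=x^{2k+1}-x^{2k-1}$ on $[-1,1]$, with $k\ge2$. The maximum of $|f|$ is attained where $1-x^2=2/(2k+1)$, so both envelopes are bounded by $2/(2k+1)$ in absolute value.

Since $0=\frac13(-1)+\frac23\cdot\frac12$, the convex envelope of any odd power of degree at least three is at most $-\frac13+\frac23\cdot\frac18=-\frac14$ at the origin. By symmetry, its concave envelope is at least $\frac14$ there. Applying the envelopes of Liberti and Pantelides (2003) to the two terms separately therefore admits the point $(0,-\frac12)$. The error, relative to the range of $f$, grows without bound with $k$.

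In contrast, (11)–(12) is exact. Here $n=3$, and the cuts are at the origin and at the two other roots of $f''$. By (6), the four pieces need at most $336\log_2(2k+1)$ cones.

### 7.2. OTHER EXACT DESCRIPTIONS

Table 1 lists the descriptions of $K_f$ that follow from the results cited in Section 1.

*Table 1.* Exact descriptions of $K_f$ for the polynomial (1).

| Source | Order of the LMIs | Number of LMIs |
|---|---|---|
| Nesterov (2000) | $\lfloor d/2\rfloor+1$ | $2$ |
| Averkov and Scheiderer (2023) | $\lfloor n/2\rfloor+1$ | $O(d)$ |
| Scheiderer (2021, 2024) | $2$ | finite |
| Theorem 5.1 | $2$ | at most $10n^4\log_2d$ |

For $n=2$, a logarithmic bound already follows from the standard representations of powers. The same holds when all nonlinear terms have the same curvature on each side of the origin. Theorem 5.1 also covers polynomials in which convex and concave terms partly cancel.

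### 7.3. RELAXATION BY TANGENTS

The linear relaxation of Liberti and Pantelides (2003) has at most four inequalities, and can be refined by adding tangents. However, by the proof of Theorem 5.2, the boundary of $K_f$ contains an arc of the graph on which $f''$ is bounded away from zero. A valid line stays within $\varepsilon\Delta$ of this arc only over a length $O(\sqrt\varepsilon)$. For a fixed polynomial and interval, a relaxation in the variables $(x,z)$ alone therefore needs $\Omega(\varepsilon^{-1/2})$ inequalities as $\varepsilon\to0$. Theorem 6.1 needs $O(\log(1/\varepsilon))$.

## 8. Conclusion

For a univariate polynomial of degree $d\ge2$ with a bounded number of terms, the least number of three-dimensional second-order cones that describes the region between its envelopes on a compact interval is $\Theta(\log d)$. This holds uniformly in the coefficients and the interval. The description is explicit once the roots of the polynomials (3) are known. It extends to rational curves, and for polynomials it yields linear relaxations whose size is logarithmic in $1/\varepsilon$.

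The best power of $n$ in a bound of the form $O(n^{p}\log d)$ lies between $1/2$ and $4$, and remains to be determined. We have not optimized the constants, nor studied the bit length of the coefficients or the numerical behaviour of the formulations.
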